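# Consistent stability guarantees for constrained switching linear systems with hidden nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Banse, Wang and Jungers bound the constrained joint spectral radius (CJSR) of an unknown system from the endpoints of noisy trajectories. Their bounds keep a term proportional to the noise level. When the nodes of the constraining graph are hidden, the bounds in general approach the CJSR only as the trajectory length tends to infinity, even without noise. We remove both limitations. In dimension $n\ge2$, with uniform sampling and independent bounded noise of unknown law, we construct a confidence interval that is valid for every sample size. It shrinks to the CJSR provided that all lengths up to a finite horizon are sampled.

Suppose that paths are sampled uniformly and that a sensor groups the $q$ nodes into $q-h$ classes. Then the horizon $2h+1$ suffices for generic matrices, and this is optimal. For invertible matrices the horizon is polynomial in $h$, at fixed dimension and number of modes. For arbitrary matrices it is bounded by a non-explicit function of the size of the system. If words are sampled instead of paths, the generic horizon is at most $2^{q+1}-3$, and $2^q-1$ can be necessary in high dimension. The results are statistical: we do not give an efficient algorithm.

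## 1 Introduction

A controller that communicates over a network switches between several linear behaviours, and the communication protocol usually forbids some switching sequences. *Constrained switching linear systems* (CSLS) describe this situation by a labeled graph. Their stability is decided by the *constrained joint spectral radius* (CJSR) [2], which can be approximated with Lyapunov functions when a model is available [3].

Without a model, stability has to be inferred from trajectories. For arbitrary switching, probabilistic bounds were obtained by scenario optimization in [4, 5]. Banse, Wang and Jungers [1] extended them to CSLS with noisy observations. Their first theorem assumes that the nodes at both ends of each trajectory are observed. It bounds the best rate of a quadratic Lyapunov function, with a noise term that does not decrease with the number of samples. Their second theorem needs no node information, but it lets the observed products follow one another freely. It therefore loses part of the constraint at every finite length.

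Vuille, Berger and Jungers have since introduced adaptive sampling [6]. They have also sharpened the noise analysis of [1], allowed unbounded noise and non-uniform modes, and proposed an identification-based bound [7]. These results concern arbitrary switching and a common quadratic norm, so they do not converge to the CJSR in general. Recovering the matrices alone is a problem of mixed linear regression [8, 9], now solvable in polynomial time for noise-free Gaussian data [10]. The matrices do not, however, determine the graph. Kundu and Prabhakar [11] learn the automaton of a switching system, using chosen input words and an equivalence oracle.

**Contributions.** We keep the experiment of [1]: uniform sampling, independent noise with a known bound, and known numbers of nodes and paths. We assume $n\ge2$. We let a sensor merge the $q$ nodes into $q-h$ classes, so that $h=0$ is the setting of [1, Theorem 1] and $h=q-1$ hides the nodes entirely.

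1. We prove that the endpoint data of lengths $1,\dots,L$ determine those of all lengths, and hence the CJSR, once $L$ exceeds a finite horizon (Theorem 1). For generic matrices, $L=2h+1$ suffices. For invertible matrices, a polynomial in $h$ suffices, whose degree depends on the dimension and the number of modes.
2. Our main result (Theorem 2) is a confidence interval that, from this horizon on, shrinks to the CJSR itself at every noise level. Without noise, it reduces to the CJSR after finitely many samples.
3. We show that, with hidden nodes, a single length does not suffice, that $2h+1$ is optimal, and that exponentially many samples in $h$ can be needed (Theorem 3).
4. We obtain the same guarantee for the word sampling of [1, Theorem 2], with an exponential horizon that is unavoidable in high dimension (Theorem 4).

Theorem 1 builds on the classical equivalence test for weighted automata [12] and on its extension to noncommutative weights by Harju and Karhumäki [13]. The difficulty here is that only products are observed, and different words may have the same product. We handle such coincidences with Hilbert's basis theorem, used as in [14], and with a theorem of Farkas and Linnell [15]. Our two statistical tests adapt bounded-error identification [16] and the method of moments [9].

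**Outline.** Section 2 collects definitions and recalls the bound of [1]. Section 3 treats uniformly sampled paths, and Section 4 uniformly sampled words. Section 5 returns to the networked control example of [1]. The algebraic part of Theorem 1 is proved in Appendix A.

**Notations.** We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\mathbf e_i$ is a standard basis vector. Throughout, $n\ge2$.

## 2 Preliminaries

**Definition 1 (CSLS).** A CSLS $S$ consists of a finite directed multigraph on the nodes $[q]$, a label in $[m]$ on each edge, and a family $\mathcal A=(A_1,\dots,A_m)$ of real $n\times n$ matrices. The discrete state follows a path. The continuous state is multiplied by $A_a$ whenever an edge labeled $a$ is crossed.

For a word $\alpha\in[m]^l$ we put $A_\alpha=A_{\alpha_l}\cdots A_{\alpha_1}$, and likewise for other families of matrices. Let $\mathcal E_l(S)$ be the set of paths of length $l$, and $\mathcal L_l(S)$ the set of words that they carry. A path $e$ has a start $s(e)$, an end $t(e)$ and a product $A_e$.

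**Definition 2 (CJSR, [2]).** With the convention $\max\emptyset=0$,
$$\rho(S)=\lim_{l\to\infty}\ \max_{e\in\mathcal E_l(S)}\|A_e\|^{1/l}.$$

The system is stable if and only if $\rho(S)<1$ [2]. The CJSR is the joint spectral radius of the matrices $\mathbf e_{t(e)}\mathbf e_{s(e)}^T\otimes A_e$, $e\in\mathcal E_1(S)$ [17]. For a fixed graph it is therefore continuous in the matrices [18]. The *lift* $S^{(l)}$ has the paths of length $l$ as edges, and $\rho(S^{(l)})=\rho(S)^l$.

**Definition 3 (Lyapunov function).** A Lyapunov function of rate $\gamma>0$ is a family of norms $V(u,\cdot)$, $u\in[q]$, such that $V(t(e),A_ex)\le\gamma V(s(e),x)$ for all edges $e$ and all $x$. Its condition number $\chi(V)$ is the ratio of the maximum to the minimum of $V$ on $[q]\times\mathbb S$.

The CJSR is the infimum of these rates [3].

From observations of length $l$ with noise bounded by $W$, the method of [1] fits a rate $\lambda_*$ and quadratic norms with matrices $P_u$. Theorem 1 of [1] states that, with probability at least $1-\beta$,
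$$\rho(S)^l\le\max_e\frac1{\delta_e}\left(\lambda_*^l+W\sqrt{\frac{\lambda^{\max}(P_{t(e)})}{\lambda^{\min}(P_{s(e)})}}\right). \tag{1}$$
Here $e$ ranges over the sampled edges of $S^{(l)}$, and $\delta_e\le1$ is a sampling correction. As soon as these edges contain a cycle, one of the square roots is at least $1$. The right-hand side is then at least $\lambda_*^l+W$, whatever the number of samples.

## 3 Learning stability guarantees when nodes are hidden

A *sensor* is a surjective map $\varphi:[q]\to[c]$, and we put $h=q-c$. The *type* of a path is $\theta(e)=(\varphi(s(e)),\varphi(t(e)))$. In this section labels matter only through their matrices. We may thus assume that the $A_a$ are distinct and that each occurs on an edge.

### 3.1 Reducing all lengths to a finite horizon

We begin with a model-based result.

**Definition 4 (Signature and horizon).** The signature $\Sigma_l(S)$ is the multiset of pairs $(\theta(e),A_e)$, $e\in\mathcal E_l(S)$. The horizon $L^*(S)$ is the least $L\ge1$ with the following property: every CSLS $S'$ on $[q]$ that satisfies $\Sigma_l(S')=\Sigma_l(S)$ for all $l\le L$ satisfies it for all $l$.

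Two systems with the same signatures at all lengths have the same CJSR, even if their graphs differ. We call $\mathcal A$ *$L$-free* if distinct words of length $L$ have distinct products.

**Theorem 1.** *Let $S$ be a CSLS and $\varphi$ a sensor.*

*(a) $L^*(S)$ is bounded by a finite function of $(n,m,q)$. If $h=0$, then $L^*(S)=1$.*

*(b) If $\mathcal A$ is $(2h+1)$-free, then $L^*(S)\le2h+1$. This hypothesis holds outside a proper algebraic subset of $(\mathbb R^{n\times n})^m$.*

*(c) If the matrices are invertible, then $L^*(S)\le(h+2)^{C(n,m)}$. Moreover $L^*(S)\le2gh+1$, where $g$ depends only on $\mathcal A$. If the matrices are also rational, $g$ can be taken to depend only on $n$.*

*Proof.* (i) Suppose that $\Sigma_1(S')=\Sigma_1(S)$. Every edge of $S'$ then carries one of the $A_a$, so we may label $S'$ with the same family $\mathcal A$.

Let $(T_a)_{vu}$ count the edges of $S$ from $u$ to $v$ labeled $a$, and define $T'_a$ likewise for $S'$. Let $\Phi\in\{0,1\}^{q\times c}$ have $\Phi_{ui}=1$ exactly when $\varphi(u)=i$. Put
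$$X_a=\begin{pmatrix}T_a&0\\0&T'_a\end{pmatrix},\qquad F=\begin{pmatrix}\Phi\\ \Phi\end{pmatrix},\qquad H=\begin{pmatrix}\Phi^T&-\Phi^T\end{pmatrix}.$$
The integer matrices $X_a$ have size $2(c+h)$. The matrices $F$ and $H$ have rank $c$, and $HF=0$.

The entries of $HX_\alpha F$ are the differences, type by type, between the numbers of paths carrying $\alpha$ in the two systems. Hence $\Sigma_l(S')=\Sigma_l(S)$ if and only if
$$Z_l(\mathcal A):=\sum_{\alpha\in[m]^l}HX_\alpha F\,[A_\alpha]=0, \tag{2}$$
where the formal symbols $[A]$ of distinct matrices are linearly independent.

(ii) By polynomial interpolation, (2) holds if and only if
$$\sum_{\alpha\in[m]^l}HX_\alpha F\,P(A_\alpha)=0$$
for every monomial $P$ in the entries of a matrix. These are polynomial equations in the entries of the $X_a$ and the $A_a$. Let $I_L$ be the ideal generated by those with $l\le L$. By Hilbert's basis theorem, the chain $I_1\subseteq I_2\subseteq\cdots$ becomes constant, at an index that depends only on $n,m,q$ and $\varphi$. There are finitely many sensors, so the first claim of (a) follows. If $h=0$, then $\Sigma_1$ lists all edges with their endpoints and matrices, which gives the second claim.

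(iii) Let $\mathcal A$ be $(2h+1)$-free. It is then $l$-free for every $l\le2h+1$, since a coincidence persists when a letter is appended. If (2) holds for these $l$, then $HX_\alpha F=0$ whenever $|\alpha|\le2h+1$.

Let $K_j$ be the sum of the ranges of the $X_\alpha F$ with $|\alpha|\le j$. Then
$$K_0\subseteq K_1\subseteq\dots\subseteq K_{2h+1}\subseteq\ker H,\qquad \dim K_0=c,\qquad\dim\ker H=c+2h.$$
Thus $K_j=K_{j+1}$ for some $j\le2h$. This space is invariant under every $X_a$, so $HX_\alpha F=0$ for all words $\alpha$.

For genericity, take $A_a=\left(\begin{smallmatrix}m+1&a\\0&1\end{smallmatrix}\right)\oplus I_{n-2}$. The $(1,2)$ entry of $A_\alpha$ has the digits $\alpha$ in base $m+1$. None of the finitely many equations $A_\alpha=A_{\alpha'}$ with $\alpha\neq\alpha'$ is therefore an identity. This proves (b).

Part (c) is proved in Appendix A. ∎

### 3.2 Problem formulation

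Let $S$ be an unknown CSLS whose graph contains a cycle, and let $M_l=|\mathcal E_l(S)|$. As in [1], a *sample of length $l$* consists of three independent variables:

- an initial state $x$, uniform on $\mathbb S$;
- a path $e$, uniform on $\mathcal E_l(S)$;
- a noise $w$ with $\|w\|\le W$, whose law is unknown and may depend on $l$.

The corresponding *observation* is $(x,y,\theta(e))$, where $y=A_ex+w$. Labels and intermediate states are not observed. The noise need not be centered and, unlike in [1], need not have a density.

**Problem 1.** We are given $N$ independent observations of each length $l\le L$. We know $\varphi$, $W$, $M_1,\dots,M_L$ and a bound $\bar m\ge m$. For a prescribed $\beta\in(0,1)$, find an interval that contains $\rho(S)$ with probability at least $1-\beta$.

**Remark 1.** The choice $\bar m=M_1$ is always allowed. Knowing $\varphi$ means knowing how many nodes produce each reading. Upper bounds on these numbers suffice, at the cost of a larger $h$, because isolated nodes can be added. For $h=0$, no more prior knowledge is required than in [1].

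### 3.3 Results

A *candidate* is a CSLS on $[q]$ with at most $\bar m$ distinct matrices and with $M_l$ paths of each length $l\le L$. Only finitely many graphs occur among candidates. We test each candidate against the data, using moments that are unaffected by the noise.

Let $\mathcal Z$ be the set of pairs $(u,\zeta)$, where $u\in\mathbb S$ and $\zeta=v+\mathrm iv'$ with $v,v'\in\mathbb R^n$ orthonormal. Put $b_k=n(n+2)\cdots(n+2k-2)/k!$.

**Lemma 1.** *Let $x$ be uniform on $\mathbb S$, and let $w$ be bounded and independent of $x$. For every matrix $A$, every $(u,\zeta)\in\mathcal Z$ and every $k\ge1$,*
$$b_k\,\mathbb E\big[(u^T(Ax+w))^k(\zeta^Tx)^k\big]=(u^TA\zeta)^k.$$

*Proof.* Let $\xi$ be a standard Gaussian vector, and apply Wick's formula to $\mathbb E[(u^TA\xi)^j(\zeta^T\xi)^k]$ with $j\le k$. Since $\zeta^T\zeta=0$, a pairing contributes only if it pairs every factor $\zeta^T\xi$ with a factor $u^TA\xi$. The expectation is therefore $0$ for $j<k$ and $k!(u^TA\zeta)^k$ for $j=k$.

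The direction of $\xi$ is uniform and independent of $\|\xi\|$, and $\mathbb E\|\xi\|^{2k}=k!\,b_k$. The claim follows by expanding $(u^TAx+u^Tw)^k$. ∎

Set
$$M=\max_{l\le L}M_l,\qquad\Lambda=\ln\frac{4LM}\beta,\qquad\tau=\sqrt{\frac{M+\Lambda}{2N}},\qquad\varepsilon=\frac{1+\sqrt{2\Lambda}}{\sqrt N}.$$
For the observations $(x_i,y_i,\theta_i)$ of length $l$ and a candidate $S'$ with products $A'_e$, define the following functions of $(\theta,u,\zeta)\in[c]^2\times\mathcal Z$:
$$\widehat\Psi_{l,k}=\frac{b_k}N\sum_{i:\,\theta_i=\theta}(u^Ty_i)^k(\zeta^Tx_i)^k,\qquad
\Psi_{l,k}(S')=\frac1{M_l}\sum_{e\in\mathcal E_l(S'):\,\theta(e)=\theta}(u^TA'_e\zeta)^k.$$
We use the $L^2$ norm for the counting measure on $[c]^2$ and the uniform probability on $\mathcal Z$. Let $R_l(S')=\max_{e\in\mathcal E_l(S')}\|A'_e\|$.

**Definition 5 (Accepted candidate).** A candidate $S'$ is accepted if it passes two tests at every length $l\le L$.

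- **(T1)** Each observation $i$ can be assigned a path $e'_i\in\mathcal E_l(S')$ of type $\theta_i$ with $\|y_i-A'_{e'_i}x_i\|\le W$, in such a way that every $J\subseteq\mathcal E_l(S')$ receives at least $N(|J|/M_l-\tau)$ observations.
- **(T2)** For every $k\in[M_l]$, $\ \|\widehat\Psi_{l,k}-\Psi_{l,k}(S')\|_{L^2}\le b_k(R_l(S')+W)^k\varepsilon$.

Our bounds are
$$\underline\rho=\inf_{S'\text{ accepted}}\rho(S'),\qquad\overline\rho=\sup_{S'\text{ accepted}}\rho(S'). \tag{3}$$
If no candidate is accepted, we return $[0,\infty]$.

We say that $S'$ is *$\eta$-close at length $l$* if there is a type-preserving bijection $e\mapsto e'$ from $\mathcal E_l(S)$ to $\mathcal E_l(S')$ with $\|A_e-A'_{e'}\|\le\eta$. For a sufficiently large absolute constant $C_0$, put
$$N_0=C_0M^3\Big(n\ln(2M)+\ln\frac{2L}\beta\Big),\qquad\eta_0=16\sqrt n\,M^3W.$$

**Proposition 1.** *There is an event of probability at least $1-\beta$ on which $S$ is accepted and, if $N\ge N_0$, every accepted candidate is $\eta_0$-close at every length $l\le L$.*

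*Proof.* (i) Assign each observation to its true path. By Hoeffding's inequality and a union bound over $J$, this assignment fails (T1) at a given length with probability at most $2^M\exp(-2N\tau^2)\le\exp(-\Lambda)$.

By Lemma 1, $\widehat\Psi_{l,k}$ is an average of $N$ independent elements of $L^2$ with mean $\Psi_{l,k}(S)$. Each has norm at most $B=b_k(R_l(S)+W)^k$. The norm of the error has expectation at most $B/\sqrt N$, and changing one sample changes it by at most $2B/N$. By McDiarmid's inequality, it exceeds $B\varepsilon$ with probability at most $\exp(-\Lambda)$.

Summing over $l$ and $k$, we find that $S$ passes all tests, with the true assignment, with probability at least $1-\beta/2$.

(ii) Assume $N\ge N_0$, so that $\tau\le1/(4M)$. For $v\in\mathbb S$ we have $\mathbb P(|v^Tx|\le\delta)\le\delta\sqrt n$. Indeed, the density of $v^Tx$ is at most $\sqrt{n/(2\pi)}$ when $n\ge3$, and the probability is $\frac2\pi\arcsin\delta$ when $n=2$.

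We use the following relative deviation bound [19]. For a class of sets of VC dimension $d$ and for $\lambda\le1/2$, suppose that $N\ge C\lambda^{-1}(d\ln(1/\lambda)+\ln(1/\beta'))$, with $C$ an absolute constant. Then, with probability at least $1-\beta'$, every set of probability at most $\lambda$ in the class contains at most $2\lambda N$ samples.

Slabs have VC dimension $O(n)$. Take $\lambda=1/(8M^3)$, $\delta=\lambda/\sqrt n$ and $\beta'=\beta/(2L)$. With probability at least $1-\beta/2$, at every length,
$$\#\{i:|v^Tx_i|\le\delta\}\le\frac N{4M^3}\qquad\text{for all }v\in\mathbb S. \tag{4}$$

(iii) Assume that the events of (i) and (ii) hold. Fix $l$ and an accepted $S'$. Call $e\in\mathcal E_l(S)$ and $e'\in\mathcal E_l(S')$ adjacent if they have the same type and $\|A_e-A'_{e'}\|\le\eta_0$.

Suppose that observation $i$ has true path $e$ and is assigned to a non-adjacent $e'$. The two paths have the same type, so $D=A_e-A'_{e'}$ satisfies $\|D\|>\eta_0$ and $\|Dx_i\|\le2W$. If $v$ is a top right singular vector of $D$, then $|v^Tx_i|\le2W/\|D\|\le\delta$. There are at most $M^2$ pairs $(e,e')$. By (4), such observations form a fraction at most $1/(4M)$ of the total.

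Let $J\subseteq\mathcal E_l(S)$, and let $J'$ be its set of neighbours. Applying (T1) to $J$ and to the complement of $J'$ gives
$$\frac{|J|}{M_l}-\tau\le\frac{|J'|}{M_l}+\tau+\frac1{4M}.$$
Thus $|J|-|J'|\le3/4$, that is, $|J|\le|J'|$. Hall's theorem provides the bijection. ∎

A close candidate may have a different graph from $S$, and the next lemma uses the horizon to compare the two. Let $\Delta$ be the least nonzero distance $\|A_\alpha-A_{\alpha'}\|$ over all words with $|\alpha|=|\alpha'|\le L$, with $\Delta=1$ if there is none. Put
$$R=1+\max_a\|A_a\|,\qquad\eta^*=\min\{1,\ \Delta/(3LR^L)\}.$$

**Lemma 2.** *Let $L\ge L^*(S)$. Let $S'$ be a candidate that is $\eta^*$-close at every length $l\le L$ and $\eta$-close at length $1$. For every Lyapunov function $V$ of $S$ with rate $\gamma$,*
$$\rho(S')\le\gamma+\chi(V)\,\eta.$$
*Moreover $|\rho(S')-\rho(S)|\le\omega(\eta)$, where $\omega$ is nondecreasing, depends only on $S$, and satisfies $\lim_{\eta\to0}\omega(\eta)=\omega(0)=0$.*

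*Proof.* We may assume $\eta\le\eta^*$. On each edge of $S'$, replace the matrix by that of the matched edge of $S$, and call the result $S''$. By telescoping, a product of length $l$ moves by at most $lR^{l-1}\eta$.

For $l\le L$, matched paths of $S''$ and $S$ therefore have products at distance at most $2LR^L\eta^*<\Delta$. Both are products of $l$ matrices of $\mathcal A$, so they are equal. Hence $\Sigma_l(S'')=\Sigma_l(S)$ for $l\le L$, and then for all $l$.

Every product of length $l$ in $S$, and therefore in $S''$, has norm at most $\chi(V)\gamma^l$. Define
$$V''(u,x)=\sup_e\gamma^{-|e|}\|A''_ex\|,$$
where $e$ ranges over the paths of $S''$ starting at $u$, including the empty one. This is a Lyapunov function of rate $\gamma$ for $S''$, and $\|x\|\le V''(u,x)\le\chi(V)\|x\|$. For every edge $e$,
$$V''(t(e),A'_ex)\le\gamma V''(s(e),x)+\chi(V)\eta\|x\|\le(\gamma+\chi(V)\eta)\,V''(s(e),x).$$
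This proves the first claim. The second follows from continuity of the CJSR, because $\rho(S'')=\rho(S)$ and there are finitely many possible systems $S''$. ∎

It remains to show that accepted candidates become close at every noise level. Let $\nu=1$ if $\bar m=m$. Otherwise, let $\nu$ be the largest number of edges of $S$ that share both their type and their matrix.

**Proposition 2.** *There is a constant $C$, depending only on $(S,\varphi,L,W)$, with the following property. If $N\ge N_0$ and $\varepsilon\le1/C$, then on the event of Proposition 1 every accepted candidate is $\eta^*$-close at every length $l\le L$ and $C\varepsilon^{1/\nu}$-close at length $1$.*

*Proof.* The value of $C$ may increase from line to line. Fix an accepted candidate, a length and a type. By Proposition 1, the two systems have the same number $r$ of such paths. Their products $B_1,\dots,B_r$ and $B'_1,\dots,B'_r$ have norms at most $R_l(S)+\eta_0$.

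Both systems pass (T2), so their moment functions are within $C\varepsilon$ in $L^2$. These functions lie in a fixed finite-dimensional space of polynomial functions on $\mathcal Z$, on which all norms are equivalent. Hence
$$\Big|\sum_j(u^TB'_j\zeta)^k-\sum_j(u^TB_j\zeta)^k\Big|\le C\varepsilon\qquad\text{for }0\le k\le M_l,\ (u,\zeta)\in\mathcal Z. \tag{5}$$

(i) Suppose first that the left-hand sides of (5) all vanish. By Newton's identities, the two multisets of complex numbers agree. Taking real parts, the multisets $\{u^TB_jv\}$ and $\{u^TB'_jv\}$ agree for all $u,v\in\mathbb S$. A generic pair $(u,v)$ separates the finitely many matrices involved, so the multisets of matrices agree.

By compactness, (5) thus forces the matching distance to tend to $0$ with $\varepsilon$, uniformly over accepted candidates. This gives the first claim. From now on $l=1$, and $B'_j$ is matched with $B_j$ by an optimal matching, whose distance is $\eta\le\eta^*$.

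(ii) By (5) and Newton's identities, the polynomials $\prod_j(z-u^TB_j\zeta)$ and $\prod_j(z-u^TB'_j\zeta)$ have coefficients within $C\varepsilon$. Evaluate them at $z=u^TB'_i\zeta$ and bound each factor below by its real part. This gives
$$\prod_j|u^T(B'_i-B_j)v|\le C\varepsilon\qquad\text{for all }u,v\in\mathbb S.$$
A product of nonzero bilinear forms is a nonzero polynomial. By compactness and homogeneity,
$$\prod_j\|D_j\|\le C\max_{u,v\in\mathbb S}\prod_j|u^TD_jv|$$
for all matrices $D_1,\dots,D_r$. Therefore $\prod_j\|B'_i-B_j\|\le C\varepsilon$.

Each factor with $B_j\ne B_i$ is at least $2\Delta/3$. The other factors equal $\|B'_i-B_i\|\le1$, and their number is the multiplicity of $B_i$. This proves the second claim when $\bar m>m$.

(iii) Let $\bar m=m$. The candidate has a matrix within $\Delta/3$ of each $A_a$, and has at most $m$ matrices. All edges matched with an edge labeled $a$ thus carry the same matrix $A_a+D_a$, and $\eta=\max_a\|D_a\|$.

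Fix $n^2$ generic points $(u,\zeta)\in\mathcal Z$, depending only on $S$. At each of them the numbers $z_b=u^TA_b\zeta$, $b\in[m]$, are distinct. The corresponding forms $D\mapsto u^TD\operatorname{Re}\zeta$ are a basis of the dual of $\mathbb R^{n\times n}$.

Fix one of these points, a label $a$, and a type in which $a$ occurs. Choose a polynomial $P$ of degree at most $m\le M_1$ with $P'(z_a)=1$ and $P'(z_b)=0$ for $b\neq a$. By (5),
$$\Big|\sum_j\big(P(u^TB'_j\zeta)-P(u^TB_j\zeta)\big)\Big|\le C\varepsilon.$$
Taylor's formula yields $|u^TD_a\zeta|\le C(\varepsilon+\eta^2)$. Hence $\eta\le C(\varepsilon+\eta^2)$. By (i), $C\eta\le1/2$ for small $\varepsilon$, and then $\eta\le2C\varepsilon$. ∎

We can now state the main result.

**Theorem 2.** *In the setting of Problem 1, with $n\ge2$ and any $N,L\ge1$, the following statements hold together with probability at least $1-\beta$.*

*(a) $\underline\rho\le\rho(S)\le\overline\rho$.*

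*(b) If $L\ge L^*(S)$, $N\ge N_0$ and $W=0$, then $\underline\rho=\overline\rho=\rho(S)$.*

*(c) If $L\ge L^*(S)$, $N\ge N_0$ and $\varepsilon\le1/C$, then for every Lyapunov function $V$ of $S$ with rate $\gamma$,*
$$\overline\rho\le\gamma+C\chi(V)\,\varepsilon^{1/\nu},\qquad\text{and}\qquad\overline\rho-\underline\rho\le2\omega(C\varepsilon^{1/\nu}). \tag{6}$$

*Here $C$ depends only on $(S,\varphi,L,W)$, and $\omega$ is the function of Lemma 2. In particular, for $L\ge L^*(S)$ and any noise level, the bound on the width tends to $0$ as $N\to\infty$.*

*Proof.* Work on the event of Proposition 1. Part (a) holds because $S$ is accepted. If $W=0$ then $\eta_0=0$, and Lemma 2 with $\eta=0$ gives (b). For (c), apply Proposition 2 and Lemma 2 to every accepted candidate. ∎

**Remark 2 (The data of [1, Theorem 1]).** Suppose that nodes are observed and that only one length $l$ is sampled. Apply Theorem 2 to $S^{(l)}$ with $h=0$ and $L=1$, and take $l$-th roots. On exactly the data used by (1), the interval shrinks to $\rho(S)$ for every system.

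In (6), the term $W$ of (1) is replaced by a vanishing quantity, and $V$ need not be quadratic. If $\nu=1$ and some Lyapunov function attains the CJSR, the excess of the upper bound is $O(N^{-1/2})$. For a given $N$, (1) may still be the smaller bound. Under the assumptions of [1], one can compute both at level $\beta/2$ and keep the better one.

**Remark 3 (Computation).** The bounds (3) use none of $L^*(S)$, $C$, $C_0$ or $\Delta$. The accepted set is a finite union of closed semialgebraic sets. The supremum over this set of $\max_{|e|=2^j}\|A'_e\|^{2^{-j}}$ can thus be computed by quantifier elimination, and it is at least $\overline\rho$. It decreases to $\overline\rho$ as $j\to\infty$ when the set is nonempty and bounded, as it is on the event of Proposition 1 for $N\ge N_0$. This is far more expensive than the program of [1].

### 3.4 Lower bounds

A method is *valid* if, for every system, it returns an upper bound on the CJSR with probability at least $1-\beta$. It may know $\varphi$, $m$, and $M_l$ for the lengths that it uses. It *certifies stability* when its bound is below $1$. The following limits apply even without noise.

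**Theorem 3.** *Let $n\ge2$.*

*(a) For every $\kappa>1$ there is a system with $q=2$, $h=1$ and CJSR $1/2$ on which every valid method that uses a single length $l$ returns at least $\kappa^{1/l}/2$, with probability at least $1-\beta$.*

*(b) For all $q>h\ge1$ there are a sensor, a labeled graph and a nonempty open set of matrix pairs such that each resulting system is stable, but every valid method that uses only lengths $l\le2h$ certifies it with probability at most $\beta$.*

*(c) For all $q>h\ge1$ and $d\ge3$ there are a sensor and a stable system with $M_l=(h+1)d^l$ that have the following property. A valid method that certifies this system with probability at least $1-\beta$ needs at least $(1-2\beta)d^{2h+1}/8$ observations in total, even if it chooses their lengths adaptively.*

*Proof.* (a) Take an edge $1\to2$ with matrix $\kappa I/2$ and a loop at $2$ with matrix $I/2$. Compare it with two disjoint loops carrying $\kappa^{1/l}I/2$ and $I/2$. Both systems have exactly the products $\kappa2^{-l}I$ and $2^{-l}I$ at length $l$. The observations have the same law, and the second system has CJSR $\kappa^{1/l}/2$.

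(b) Let $r=h+1$. The sensor merges $r$ nodes, named $0,\dots,r-1$, and all other nodes are isolated. We define two graphs.

- In $G$, the edges labeled $1$ form the cycle $0\to1\to\dots\to r-1\to0$.
- In $G'$, they form the cycle $0\to\dots\to r-2\to0$ and a loop at $r-1$.
- Each graph has a single edge labeled $2$, from $r-2$ to $0$.

In both graphs, label $1$ permutes the $r$ nodes. A word without the letter $2$ is thus carried by $r$ paths. Any other word is carried by one path if all its gaps are allowed, and by none otherwise. Here a gap is the number of letters $1$ between two successive letters $2$.

The allowed gaps are $r-2,\,2r-2,\dots$ in $G$, and $r-2,\,2r-3,\dots$ in $G'$. They agree up to $2r-4$. For any matrices, the two signatures therefore agree up to length $2r-2=2h$.

Let $Q$ be the planar rotation by $\pi/r$, and let $u,v$ be unit vectors with $v^TQ^{r-2}u=0$. Put $A_1=Q/2$ and $A_2=\kappa uv^T$, padded with zeros if $n>2$. Since $Q^r=-I$, we have $A_2A_1^jA_2=0$ for every gap $j$ allowed in $G$. The CJSR on $G$ is therefore $1/2$.

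The graph $G'$ has a closed path with product $A_1^{2r-3}A_2$, whose spectral radius is $\kappa2^{3-2r}\sin(\pi/r)$. For large $\kappa$, the CJSR on $G'$ exceeds $1$. By continuity, the CJSR is below $1$ on $G$ and above $1$ on $G'$ throughout a neighbourhood of $(A_1,A_2)$. Validity on $G'$ gives the claim.

(c) Keep $A_1$ and $A_2$. In both graphs, add loops carrying $A_3=0$ until each of the $r$ nodes has out-degree $d$. The two CJSRs are unchanged, $M_l=rd^l$ in both systems, and the signatures still agree for $l\le2h$.

A path that avoids label $3$ has a choice only at node $r-2$, and its visits to that node are at least $h$ steps apart. From a given start, there are thus at most $8$ such paths of length $2h+1$. At every length $l>2h$, in either system, the sampled product is zero with probability at least $1-8d^{-(2h+1)}$.

We can therefore couple the two experiments, one observation at a time, so that $N'$ observations differ with probability at most $8N'd^{-(2h+1)}$. The two probabilities of certifying stability differ by at least $1-2\beta$, which gives the claim. ∎

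**Remark 4.** The general bound of Theorem 1(a) has to depend on $n$. Take the graphs of (c) with $h=1$, and let $n$ be even. Put $A_1=\sum_{i<n}\mathbf e_{i+1}\mathbf e_i^T$, $A_2=2\mathbf e_1\mathbf e_n^T$ and $A_3=0$. Then $A_2A_1^jA_2\neq0$ only for $j=n-1$, a gap that is allowed in $G'$ but not in $G$. The signatures agree up to length $n$, while the two CJSRs are $0$ and at least $2^{1/n}$.

## 4 Learning stability guarantees from uniformly sampled words

In [1, Theorem 2], no node information is available, and a word is drawn uniformly from $\mathcal L_l(S)$ instead of a path. The quantities $q$ and $M_l=|\mathcal L_l(S)|$ are known. We discard unused labels, so that $m=M_1$. Different labels may now carry the same matrix.

We adapt the definitions of Section 3 by replacing paths with words and edges with labels, and by using a single type. In particular, $\Sigma_l(S)$ is the multiset of the $A_\alpha$ with $\alpha\in\mathcal L_l(S)$. Repeated edges with the same label play no role, so there are still finitely many candidate graphs. Let $\nu$ be the largest number of labels that share a matrix.

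**Theorem 4.** *Under word sampling, Theorems 1 and 2 hold with $h=2^q-2$. In particular, the horizon $2^{q+1}-3$ suffices for generic matrices.*

*Conversely, let $q\ge2$, $m=q$ and $n=2^q-1$. There are a labeled graph and a nonempty open set of families such that each resulting system is stable, but every valid method that uses only lengths below $2^q-1$ certifies it with probability at most $\beta$.*

*Proof.* (i) If $\Sigma_1(S')=\Sigma_1(S)$, the two systems have the same family $\mathcal A$ after a permutation of labels.

Index $T_a$ by the $h+1$ nonempty subsets of $[q]$. Let it send the basis vector of a subset to that of its set of $a$-successors, or to $0$ if this set is empty. Then $\mathbf 1^TT_\alpha\mathbf e_{[q]}$ is $1$ if $\alpha$ is carried by a path, and $0$ otherwise. Define $T'_a$ likewise.

Equality of signatures is again equivalent to (2), now with
$$F=\begin{pmatrix}\mathbf e_{[q]}\\ \mathbf e_{[q]}\end{pmatrix},\qquad H=\begin{pmatrix}\mathbf 1^T&-\mathbf 1^T\end{pmatrix},\qquad c=1.$$
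The rest of the proof of Theorem 1 uses only the sizes and ranks of these integer matrices and the identity $HF=0$. The case $h=0$ means $q=1$, where all words are allowed.

(ii) Proposition 1 and steps (i)–(ii) of Proposition 2 use only that a matrix is drawn uniformly from a list of $M_l$ matrices. In Lemma 2, we form $S''$ by replacing the matrix of each label with that of the matched label. The proof is otherwise unchanged, and Theorem 2 follows.

(iii) Ryzhikov [20, Theorem 4] constructs a graph with $q$ nodes and $q$ labels whose shortest forbidden word $\alpha$ has length $n=2^q-1$. Put
$$A_a=2\sum_{i:\,\alpha_i=a}\mathbf e_{i+1}\mathbf e_i^T,$$
with indices modulo $n$. A word has a nonzero product exactly when it is a factor of $\alpha\alpha\alpha\cdots$. Every such factor of length $2n$ contains $\alpha$, so the CJSR on this graph is $0$.

On a graph with $q$ nodes that allows all words, the CJSR is $2$. The two languages agree at all lengths below $n$. We conclude by continuity, as in Theorem 3(b). ∎

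## 5 Application to Networked Control Systems

The example of [1, Section 5] is a feedback loop that never loses more than two packets in a row. Its graph has three nodes, and its matrices are
$$A_1=0.09\begin{pmatrix}5&12\\-2/3&-3\end{pmatrix},\qquad A_2=0.09\begin{pmatrix}5&12\\4&1\end{pmatrix}.$$
The CJSR reported there is approximately $0.70697$. Suppose that paths are sampled uniformly and that the nodes are entirely hidden, so that $h=2$. We check that the pair is $5$-free.

Let $0.09^k z_k$ be the $(1,1)$ entry of the product of the first $k$ letters of a word $\alpha$. The two matrices have the same first row. The Cayley–Hamilton theorem then gives $z_0=1$, $z_1=5$ and
$$z_{k+1}=\begin{cases}2z_k+7z_{k-1}&\text{if }\alpha_k=1,\\6z_k+43z_{k-1}&\text{if }\alpha_k=2.\end{cases}$$
The sixteen choices of $(\alpha_1,\dots,\alpha_4)$ give sixteen distinct values of $z_5$:

997, 2773, 3013, 3725, 4509, 7485, 8205, 9717, 9837, 13021, 18149, 18685, 29429, 33133, 38981, 70421.

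A product of length $5$ thus determines its first four letters. Since the matrices are invertible, it also determines the fifth.

By Theorems 1 and 2, observations of lengths $1$ to $5$ give an interval that shrinks to the CJSR. For every noise bound $W$, stability is certified with probability at least $1-\beta$ once $N$ is large enough. By comparison, the bound (1) requires the nodes, and cannot certify stability for $W\ge1$ once a cycle has been sampled. This comparison is asymptotic, and we have not run numerical experiments.

## 6 Conclusions

In dimension at least two, under the sampling models of [1], neither bounded independent noise nor hidden nodes prevent learning the CJSR from trajectories of bounded length. Hiding the nodes does have a cost: several lengths must be sampled, up to $2h+1$ for generic matrices under path sampling, and exponentially many samples in $h$ may be needed.

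Three questions remain open. Our horizon is not explicit for families that contain a singular matrix and are not $(2h+1)$-free. We have no efficient way to compute the bounds (3). Finally, it would be useful to allow non-uniform sampling and unbounded noise, as [7] does for arbitrary switching.

## Appendix A. Proof of Theorem 1(c)

We may assume $h\ge1$. We keep the notation (2), which makes sense for a family of matrices over any field.

For a group $\Gamma$, every closed subspace of $\ell^2(\Gamma)^r$ that is invariant under right translations has a von Neumann dimension. The *rank* of a matrix over $\mathbb Q[\Gamma]$ is the dimension of the closure of its range. We use the following standard facts [21, Section 1.1].

- The dimension is strictly increasing under proper inclusion, and $\ell^2(\Gamma)\otimes E$ has dimension $\dim E$.
- The rank is unchanged when $\Gamma$ is enlarged.
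- The rank is multiplied by $k$ when the matrix is viewed over a subgroup of index $k$.

Call a positive integer $g$ a *denominator* of $\Gamma$ if all ranks lie in $\frac1g\mathbb Z$.

Farkas and Linnell [15, Theorem 1.1 and its proof] show that, for an odd prime $p$, all ranks over the kernel of $GL_n(\mathbb Z_p)\to GL_n(\mathbb F_p)$ are integers. Consequently, every group that embeds in $GL_n(\mathbb Z_p)$ has the denominator
$$f(p)=|GL_n(\mathbb F_p)|=\prod_{i=0}^{n-1}(p^n-p^i).$$

**(i) A denominator gives a horizon.** Let $\mathcal B$ be a family of invertible matrices that generates a group $\Gamma$ with denominator $g$. We claim that if $Z_l(\mathcal B)=0$ for all $l\le2gh+1$, then $Z_l(\mathcal B)=0$ for all $l$.

Put $X=\sum_aX_a[B_a]$, a matrix over $\mathbb Z[\Gamma]$, so that $Z_l(\mathcal B)=HX^lF$. Let $K_j$ be the closure of the range of $(F,XF,\dots,X^jF)$. Then
$$K_0\subseteq\dots\subseteq K_{2gh+1}\subseteq\ker H.$$
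The dimensions of these $2gh+2$ spaces $K_j$ lie in $\frac1g\mathbb Z\cap[c,c+2h]$, which has $2gh+1$ elements. Thus $K_j=K_{j+1}$ for some $j\le 2gh$. Since $X$ is bounded, it leaves this space invariant. Hence $HX^lF=0$ as an operator for every $l$. The regular representation is faithful, which proves the claim.

**(ii) The linear bound.** By Cassels' theorem [22], a finitely generated field of characteristic zero embeds in $\mathbb Q_p$ for infinitely many $p$, with any prescribed finite set of nonzero elements sent to units. Apply it to the nonzero entries and the determinants of the $A_a$. The group generated by $\mathcal A$ then embeds in $GL_n(\mathbb Z_p)$ for some odd $p$. Step (i) gives $L^*(S)\le2f(p)h+1$.

**(iii) Many primes give a small denominator.** This step follows the Minkowski–Schur method for bounding finite linear groups [23]. Suppose that $\Gamma$ embeds in $GL_n(\mathbb Z_p)$ for a set of odd primes of Dirichlet density at least $1/D$. The greatest common divisor $g$ of the corresponding values $f(p)$ is a denominator of $\Gamma$.

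The polynomial $f$ is monic of degree $n^2$. By Konyagin's bound [24], it has $O_n(g^{1-1/n^2})$ roots modulo $g$. All our primes are such roots, so Dirichlet's theorem gives
$$\frac1D\le\frac{O_n(g^{1-1/n^2})}{|(\mathbb Z/g\mathbb Z)^\times|}=O_n\big(g^{-1/(2n^2)}\big).$$
Therefore
$$g\le C_nD^{2n^2} \tag{7}$$
for a positive integer $C_n$ depending only on $n$. A family of invertible rational matrices lies in $GL_n(\mathbb Z_p)$ for all but finitely many $p$. Taking $D=1$ proves the claim about rational matrices.

**(iv) Passing to a generic point.** We use the following observation, which is immediate from (2):

> If every equality between products of length $l$ that holds for one family also holds for a second, then the vanishing of $Z_l$ for the first family implies its vanishing for the second.

Let $d=mn^2$. Let $Y_L\subseteq\mathbb C^d$ be the set of families that satisfy all the relations $A_\alpha=A_{\alpha'}$, $|\alpha|=|\alpha'|\le L$, that hold for $\mathcal A$. It is defined over $\mathbb Q$ by equations of degree at most $L$. By Bézout's inequality [25], it has at most $L^d$ irreducible components.

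Define
$$L_0=1,\qquad L_{j+1}=2hC_nL_j^{2n^2d}+1.$$
Then $L_{d+1}\le(h+2)^{C(n,m)}$. Assume that $Z_l(\mathcal A)=0$ for all $l\le L_{d+1}$.

The local dimensions of the sets $Y_{L_j}$ at $\mathcal A$ are nonincreasing and lie in $\{0,\dots,d\}$. They therefore agree at some indices $j$ and $j+1$ with $j\le d$. Let $Y$ be an irreducible component of $Y_{L_{j+1}}$ through $\mathcal A$ of this dimension. Then $Y$ is also a component of $Y_{L_j}$. Galois conjugation permutes these components, so $Y$ is defined over a number field $k$ of degree $D\le L_j^d$.

Let $\mathcal B$ be the generic point of $Y$, viewed as a family over $k(Y)$. Its matrices are invertible, since their determinants do not vanish at $\mathcal A$. Because $Y\subseteq Y_{L_{j+1}}$, the observation gives $Z_l(\mathcal B)=0$ for $l\le L_{j+1}$.

**(v) The uniform bound.** Let $\Gamma$ be the group generated by $\mathcal B$. We show that it embeds in $GL_n(\mathbb Z_p)$ for every large prime $p$ such that $k$ embeds in $\mathbb Q_p$.

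Choose a nonempty smooth affine open set $Y^\circ\subseteq Y$, defined over $k$, on which the determinants do not vanish. After inverting finitely many primes, it has a smooth model over the integers of $k$ with geometrically irreducible fibres, on which the entries of the $B_a^{\pm1}$ are regular functions.

For large $p$ as above, the Lang–Weil estimate [26] gives an $\mathbb F_p$-point of this model. By Hensel's lemma, its lifts to $\mathbb Z_p$ are parametrized by $\dim Y$ local coordinates, each ranging over a coset of $p\mathbb Z_p$. Choose values that are algebraically independent over $k$. Evaluation at this lift is then injective on $k[Y^\circ]$, and it embeds $\Gamma$ in $GL_n(\mathbb Z_p)$.

These primes have Dirichlet density at least $1/D$: the density exists by Chebotarev's theorem, the degree-one primes of $k$ have density one, and at most $D$ of them lie above each $p$. By (7), $\Gamma$ has a denominator $g\le C_nL_j^{2n^2d}$, so that $2gh+1\le L_{j+1}$.

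Step (i) now gives $Z_l(\mathcal B)=0$ for all $l$. Every relation of $\mathcal B$ holds on all of $Y$, and in particular at $\mathcal A$. By the observation, $Z_l(\mathcal A)=0$ for all $l$. Hence $L^*(S)\le L_{d+1}$. ∎
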